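\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ex}[defi]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The least number of inputs for independent pole placement in switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

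\begin{document}

\maketitle

\begin{abstract}
We study how many inputs a continuous-time switched linear system of order $n$ needs if the poles of its subsystems are to be placed independently while the closed loop remains stable for arbitrary switching.
For two subsystems with $m_1$ and $m_2$ inputs, the design by feedback rectification has been developed under the condition $m_1+m_2\geq n+1$.
We prove that a system permitting independent pole placement exists if and only if $m_1m_2\geq n$.
The bound is attained by structured systems, with static feedback for real poles and dynamic feedback for complex poles.
It cannot be lowered by linear controllers of any fixed order without state resets, whatever their eigenvectors and Lyapunov functions.
This remains true if only the moduli of the poles are prescribed, up to a factor two, in a sufficiently large bounded range.
The controllability indices that can occur are characterized by the Gale--Ryser inequalities.
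For $N$ subsystems we characterize the possible input numbers by projections of $n$-point subsets of $\Z^N$; in particular $m_1\cdots m_N\geq n^{N-1}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A switched linear system consists of several linear subsystems and a signal that selects the active one.
One input suffices to place the poles of a single controllable subsystem.
Placing stable poles in every subsystem, however, does not make the switched system stable \cite{Lib03}.
A designer who wants both a free choice of poles in each subsystem and stability for arbitrary switching must therefore expect to need more inputs.
In this paper we determine the least number with which this is possible.

Several designs meet both requirements by imposing a common eigenstructure.
Haimovich and Braslavsky \cite{HB11} triangularize $N$ discrete-time subsystems of order $n$ by repeatedly assigning a common eigenvector, which exists for all eigenvalues if the input numbers satisfy $\sum_q(n-m_q)\leq n-1$.
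Further conditions for generic eigenvalue assignment are given in \cite{Hai16}.
Honecker, Gernandt, Wulff, Trunk and Reger \cite{HGWTR23} introduce \emph{feedback rectification}, that is, simultaneous diagonalization by feedback, and characterize it for two subsystems through a polynomial matrix.
Their design rests on the same parameter count, which now reads
\begin{align}\label{eq:count}
	m_1+m_2\geq n+1.
\end{align}
They also give an example violating \eqref{eq:count} in which the eigenvalues $\lambda,\mu$ that share an eigenvector are tied by $\lambda\mu=-1$.
Later work provides tests for prescribed poles, for any number of discrete-time subsystems, from exact or noisy data \cite{SGHW26,GSHW26}.
Arbitrarily fast stabilization in discrete time, where one rate is prescribed for all subsystems, is characterized in \cite{PAG26}.

These results leave open how far \eqref{eq:count} can be lowered, and whether restrictions like $\lambda\mu=-1$ disappear once common eigenvectors are no longer required.
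We are not aware of an earlier lower bound for independent pole placement that covers all systems and all linear feedback designs.

We show that, for the existence of a system with independently assignable poles, the exact replacement for \eqref{eq:count} is
\begin{align}\label{eq:product}
	m_1m_2\geq n.
\end{align}
For $n=100$, ten inputs per subsystem can suffice, whereas \eqref{eq:count} asks for $101$ in total.
Whenever \eqref{eq:product} holds we construct a system that satisfies the rank condition of \cite[Theorem~4.5]{HGWTR23}.
It admits all negative real poles with static feedback and all Hurwitz polynomials with dynamic feedback of a fixed order.
Such systems are not generic if \eqref{eq:count} fails, but assignability of real poles in a given compact range persists on an open neighbourhood.

The main result is the converse, Theorem~\ref{thm:lower}.
It applies to every linear controller of a given order whose state is not reset at the switching instants.
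It assumes neither common eigenvectors nor a quadratic Lyapunov function.
It only requires that the speeds of the subsystems can be chosen independently within a certain bounded range, and this range does not depend on the system matrices.
Thus, although rectification is a restrictive way to obtain stability, no such controller lowers the least number of inputs.

Section~\ref{sec:prelim} states the problem.
Section~\ref{sec:construction} contains the construction and Section~\ref{sec:lower} the lower bound.
In Section~\ref{sec:characterization} we combine them to obtain the possible input numbers for $N$ subsystems (Theorem~\ref{thm:inputs}) and the possible controllability indices for two subsystems (Theorem~\ref{thm:indices}).
For instance, the largest controllability index of either subsystem must not exceed the number of inputs of the other.
Section~\ref{sec:below} gives explicit restrictions on the poles when \eqref{eq:product} fails.

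Some notation: $|\cdot|$ denotes the Euclidean norm of a vector and the cardinality of a set, $|h|_Q=(h^\top Qh)^{1/2}$ for positive definite $Q$, and $a_+=\max\{a,0\}$.
The $q$-th unit vector is $e_q$.
Hurwitz polynomials are understood to be real and monic.

\section{Preliminaries and problem definition}
\label{sec:prelim}

\subsection{Problem definition}

Let $\cI=\{1,\ldots,N\}$ with $N\geq2$.
A system $\Sigma=(A_q,B_q)_{q\in\cI}$ is given by
\begin{align*}
	\dot x=A_{s(t)}x+B_{s(t)}u,\qquad A_q\in\R^{n\times n},\quad B_q\in\R^{n\times m_q},\quad \rk B_q=m_q\geq1,
\end{align*}
where $s:[0,\infty)\to\cI$ is piecewise constant.
A \emph{controller of order $d\geq0$} knows the active mode $q=s(t)$ and has the form
\[
	u=F_qx+E_qx_c,\qquad \dot x_c=H_qx+K_qx_c,\qquad x_c\in\R^d,
\]
with $x_c$ continuous in time.
Static feedback is the case $d=0$.
The closed-loop matrices have size $D=n+d$ and are
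\begin{align}\label{eq:closed}
	G_q=\begin{bmatrix}A_q+B_qF_q&B_qE_q\\H_q&K_q\end{bmatrix}.
\end{align}
We call the closed loop \emph{stable} if it is exponentially stable uniformly in $s$.
We call it \emph{bounded} if the finite products of the matrices $e^{tG_q}$, $t\geq0$, $q\in\cI$, form a bounded set.
A stable closed loop is bounded.

The problem is to prescribe the eigenvalues of all $G_q$ independently while keeping the closed loop stable.
Independence matters: identical single-input subsystems can be stabilized by giving them identical poles.
For the lower bound we use a much weaker requirement than exact pole placement.

\begin{defi}\label{def:scale}
	A vector of time scales $L\in(0,\infty)^N$ is \emph{attainable with order $d$} if some controller of order $d$ yields a bounded closed loop in which every eigenvalue $z$ of $G_q$ satisfies $L_q\leq|z|\leq2L_q$, for all $q\in\cI$.
\end{defi}

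\subsection{Preliminary results}

Hurwitz matrices that are simultaneously similar to upper triangular matrices have a common quadratic Lyapunov function (CQLF), see \cite{Lib03} or \cite[Theorem~2.1]{HGWTR23}.
We always understand the Lyapunov inequalities to be strict.
A CQLF implies stability and persists under small perturbations.

For $j\geq0$ put
\[
	\cU_q^j=\{h\in\R^n\;:\;B_q^\top(A_q^\top)^ih=0\ \text{ for } 0\leq i<j\}.
\]
Write $\hat h=(h^\top,0)^\top\in\R^D$.
By \eqref{eq:closed} and induction, every controller satisfies
\begin{align}\label{eq:fixed}
	(G_q^\top)^i\hat h=\begin{bmatrix}(A_q^\top)^ih\\0\end{bmatrix}\qquad\text{for } h\in\cU_q^j,\quad 0\leq i\leq j.
\end{align}

We recall three consequences of the Brunovsk\'y form \cite{Bru70}.
A controllable pair $(A_q,B_q)$ has controllability indices $\kappa_{q,1}\geq\ldots\geq\kappa_{q,m_q}\geq1$ with sum $n$, and
\begin{align}\label{eq:indices}
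	\dim\cU_q^j=\sum_i(\kappa_{q,i}-j)_+.
\end{align}
There are $g_i\in\cU_q^{\kappa_{q,i}-1}$ such that the vectors $(A_q^\top)^jg_i$, $0\leq j<\kappa_{q,i}$, form a basis of $\R^n$.
Finally, controllable pairs with the same indices differ only by feedback and by changes of state and input coordinates.
We set $\kappa_{q,i}=0$ for $i>m_q$.

\section{Freely rectifiable systems with few inputs}
\label{sec:construction}

The vectors that can be made common eigenvectors for $\lambda=(\lambda_1,\ldots,\lambda_N)\in\R^N$ are the nonzero elements of
\[
	\cE(\lambda)=\{v\in\R^n\;:\;(\lambda_qI-A_q)v\in\im B_q\ \text{ for all } q\in\cI\}.
\]

\begin{defi}\label{def:free}
	The system $\Sigma$ is \emph{freely rectifiable} if there is a real polynomial matrix $P$ in $N$ variables such that $\im P(\lambda)\subseteq\cE(\lambda)$ for all $\lambda\in\R^N$, and the spaces $\im P(\lambda)$, $\lambda\in\R^N$, together span $\R^n$.
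\end{defi}

For $N=2$ this restates the rank condition on the coefficients of $P$ in \cite[Theorem~4.5]{HGWTR23}.
The next proposition records its consequences.
Part (a) uses the construction of \cite{Moo76,HGWTR23}, and part (b) the reduction step of \cite{HB11}.

\begin{prop}\label{prop:free}
	Let $\Sigma$ be freely rectifiable.
	\begin{itemize}
		\item[\rm (a)] For almost all $\lambda^1,\ldots,\lambda^n\in\R^N$ there is a static feedback such that, in a common basis, $G_q=\diag(\lambda_q^1,\ldots,\lambda_q^n)$ for all $q$.
		\item[\rm (b)] For all $\lambda^1,\ldots,\lambda^n\in\R^N$ there is a static feedback such that, in a common basis, every $G_q$ is upper triangular with diagonal $\lambda_q^1,\ldots,\lambda_q^n$.
		In particular, all negative real poles can be assigned with a CQLF.
		\item[\rm (c)] For every compact $\Delta\subset(-\infty,0)$ there is a neighbourhood of $\Sigma$ in which every system admits all choices of poles from $\Delta$ with static feedback and a CQLF.
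	\end{itemize}
\end{prop}

\begin{proof}
	(a) The vectors $P(\lambda)w$ span $\R^n$.
	Hence there are $w_1,\ldots,w_n$ for which the determinant of the vectors $v_i=P(\lambda^i)w_i$ is a nonzero polynomial in $\lambda^1,\ldots,\lambda^n$.
	Outside its zero set, define $F_q$ by $B_qF_qv_i=(\lambda_q^iI-A_q)v_i$.

	(b) We use induction on $n$, the case $n=0$ being void.
	As $P\neq0$, the space $\cE(\lambda)$ contains a unit vector for a dense set of $\lambda$, and by compactness for all $\lambda$.
	Choose $0\neq v\in\cE(\lambda^1)$ and $F_q^0$ with $(A_q+B_qF_q^0)v=\lambda_q^1v$.
	Let $\pi:\R^n\to\R^n/\R v$ be the quotient map and let $\bar A_q$ be induced by $A_q+B_qF_q^0$.
	The matrix $\pi P$ shows that $(\bar A_q,\pi B_q)_{q\in\cI}$ is freely rectifiable; the ranks of the input matrices play no role here.
	If $\bar F_q$ solves the problem for this system and $\lambda^2,\ldots,\lambda^n$, then $F_q=F_q^0+\bar F_q\pi$ solves it for $\Sigma$.

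	(c) By (b) every pair $(A_q,B_q)$ is controllable.
	Fix a list of poles $\Lambda^0\in\Delta^{N\times n}$ and take $G_q^0=A_q+B_qF_q^0$ from (b).
	The derivative of $(T,F)\mapsto T(A_q+B_qF)T^{-1}$ at $(I,F_q^0)$ is
	\[
		(T',F')\mapsto T'G_q^0-G_q^0T'+B_qF'.
	\]
	It is surjective: if the functional $\tr(Y\,\cdot\,)$ vanishes on its image, then $YG_q^0=G_q^0Y$ and $YB_q=0$, so $Y=0$ by controllability.
	Let $G_q(\Lambda)$ arise from $G_q^0$ by replacing the diagonal of its triangular form with the poles given by $\Lambda$.
	By the implicit function theorem, for every $(\tilde\Sigma,\Lambda)$ close to $(\Sigma,\Lambda^0)$ there is $\tilde F_q$ close to $F_q^0$ such that $\tilde A_q+\tilde B_q\tilde F_q$ is similar to $G_q(\Lambda)$.
	These closed-loop matrices are close to the $G_q^0$ and retain their CQLF.
	Finitely many of the resulting neighbourhoods cover $\Delta^{N\times n}$, which proves (c).
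\end{proof}

Let $X\subset\Z^N$ have $n$ elements.
A \emph{$q$-fibre} of $X$ is a nonempty intersection of $X$ with a line parallel to $e_q$.
We define a system $\Sigma_X$ on the state space $\R^X$ by
\[
	(A_qv)(\xi)=\xi_q\,v(\xi),\qquad\xi\in X,
\]
and by taking the indicator vectors of the $q$-fibres as the columns of $B_q$.
For $N=2$ the states form an array.
One subsystem has an actuator for each row and the other has one for each column.

\begin{prop}\label{prop:lattice}
	The system $\Sigma_X$ is freely rectifiable.
	Its $q$-th subsystem is controllable, and the controllability indices are the sizes of the $q$-fibres.
\end{prop}

\begin{proof}
	On each $q$-fibre, $A_q$ is diagonal with distinct entries and the input vector is $(1,\ldots,1)^\top$.
	So $(A_q,B_q)$ is a direct sum of controllable single-input pairs, one for each fibre.
	Let $X_q$ be the set of $q$-th coordinates of the points of $X$, and define a polynomial vector by
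	\[
		P(\lambda)(\xi)=\prod_{q\in\cI}\ \prod_{\eta\in X_q\setminus\{\xi_q\}}(\lambda_q-\eta),\qquad \xi\in X.
	\]
	The function $\xi\mapsto(\lambda_q-\xi_q)P(\lambda)(\xi)$ is constant on every $q$-fibre, hence $P(\lambda)\in\cE(\lambda)$.
	For $\lambda\in X$, the vector $P(\lambda)$ is a nonzero multiple of the unit vector at the point $\lambda$.
	Thus the values of $P$ span $\R^X$.
\end{proof}

Real matrices cannot be simultaneously triangular if one has distinct real eigenvalues and another has non-real eigenvalues.
We handle general spectra by dynamic feedback.
The tool is Tverberg's theorem \cite{Tve66}: any family of at least $(b-1)(k+1)+1$ points in $\R^k$ splits into $b$ parts whose convex hulls have a common point.
It is used in a similar way for quantum codes in \cite{KLV00}.

\begin{prop}\label{prop:complex}
	Let $D=n+d\geq4n^{2N+2}$.
	For any $N$ Hurwitz polynomials of degree $D$ there is a controller of order $d$ for $\Sigma_X$ such that $G_1,\ldots,G_N$ have these characteristic polynomials and a CQLF.
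\end{prop}

\begin{proof}
	Fix $q$ and let $\chi$ be the polynomial prescribed for $G_q$.
	Put $a=|X_q|$ and $b=\prod_{p\neq q}|X_p|$, so that $D\geq4a^4b^2$.
	Let $A=\diag(\eta)_{\eta\in X_q}$ and $\beta=(1,\ldots,1)^\top\in\R^a$.
	We first find a positive definite $W_q$, a factorization $\chi=\chi_0\chi_1\cdots\chi_b$, real matrices $Z_k$ with characteristic polynomials $\chi_k$, and real matrices $C_k$ such that
	\begin{align}\label{eq:blocks}
		Z_k+Z_k^\top<0,\qquad\im(C_kZ_k-AC_k)\subseteq\R\beta,\qquad C_kC_k^\top=W_q
	\end{align}
	for $k=1,\ldots,b$.

	Suppose that a real irreducible factor $\psi$ of $\chi$ has multiplicity at least $ab$.
	Take $\chi_k=\psi^a$ for $k\geq1$.
	If $\psi$ is quadratic, append to $(A,\beta)$ another $a$ integrators, each with its own input.
	Pole placement gives a closed-loop matrix with characteristic polynomial $\psi^a$.
	By Lyapunov's theorem it equals $TZT^{-1}$ with $Z+Z^\top<0$.
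	Then $Z_k=Z$ and $C_k=[I_a\;\,0]\,T$ satisfy \eqref{eq:blocks}.

	Otherwise $\chi$ has at least $D/(2ab)\geq2a^3b$ distinct roots $z$ with $\operatorname{Im}z\geq0$.
	Let $v(z)$ have the entries $\prod_{\eta'\in X_q\setminus\{\eta\}}(z-\eta')$, $\eta\in X_q$.
	Then $(zI-A)v(z)$ is a multiple of $\beta$.
	For real $z$ put $C(z)=v(z)$ and $Z(z)=z$, and otherwise put
	\[
		C(z)=\begin{bmatrix}\operatorname{Re}v(z)&\operatorname{Im}v(z)\end{bmatrix},\qquad
		Z(z)=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\-\operatorname{Im}z&\operatorname{Re}z\end{bmatrix}.
	\]
	These matrices satisfy the first two conditions in \eqref{eq:blocks}.
	Choose $a$ disjoint families of $2a^2b$ roots.
	Apply Tverberg's theorem to the points $C(z)C(z)^\top\in\R^{a\times a}$ of each family, and let $W_q$ be the sum of the $a$ common points.
	If $S_k$ is the union of the $k$-th parts, then
	\[
		W_q=\sum_{z\in S_k}w_z\,C(z)C(z)^\top,\qquad k=1,\ldots,b,
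	\]
	with $w_z\geq0$ and at least $a$ positive weights in each sum.
	For $y\neq0$, the polynomial $y^\top v$ is nonzero and has degree less than $a$.
	Hence $W_q$ is positive definite.
	Now $C_k=[\sqrt{w_z}\,C(z)]_{z\in S_k}$ and $Z_k=\diag(Z(z))_{z\in S_k}$ satisfy \eqref{eq:blocks}.

	In both cases choose $Z_0$, possibly empty, with characteristic polynomial $\chi_0$ and $Z_0+Z_0^\top<0$.
	Put $Z^{(q)}=\diag(Z_1,\ldots,Z_b,Z_0)$.
	Regard $[\,\diag(C_1,\ldots,C_b)\;\,0\,]$ as a map from $\R^D$ to $\R^{X_1}\otimes\cdots\otimes\R^{X_N}$, with one block for each $q$-fibre of $X_1\times\cdots\times X_N$.
	Apply $W_p^{1/2}$ to every tensor factor $p\neq q$ and keep only the rows indexed by $X$.
	Both operations commute with multiplication by $\xi_q$ and preserve constancy on $q$-fibres.
	The resulting $C^{(q)}\in\R^{n\times D}$ therefore satisfies
	\begin{align}\label{eq:intertwine}
		\im\big(C^{(q)}Z^{(q)}-A_qC^{(q)}\big)\subseteq\im B_q.
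	\end{align}
	Moreover, $C^{(q)}C^{(q)\top}$ is the principal submatrix of $W_1\otimes\cdots\otimes W_N$ indexed by $X$.
	It is positive definite and independent of $q$.
	After an orthogonal change of coordinates in $\R^D$ for each $q$, all $C^{(q)}$ thus equal one matrix of full row rank.
	Append $d$ rows to obtain an invertible $V$.
	By \eqref{eq:intertwine} the matrices $G_q=VZ^{(q)}V^{-1}$ have the form \eqref{eq:closed}, and $y\mapsto|V^{-1}y|^2$ is a CQLF.
\end{proof}

\section{A lower bound for all linear controllers}
\label{sec:lower}

We now show that every system with independent time scales has Kalman ranks at least as large as those of one of the systems $\Sigma_X$.

\begin{theorem}\label{thm:lower}
	For all $n,N,d$ there is a number $R=R(n,N,d)\geq1$ with the following property.
	If every $L\in[1,R]^N$ is attainable for $\Sigma$ with order $d$, then there is a set $X\subset\Z^N$ with $n$ elements such that
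	\begin{align}\label{eq:lower}
		\rk\begin{bmatrix}B_q&A_qB_q&\cdots&A_q^{j-1}B_q\end{bmatrix}\;\geq\sum_{\ell\text{ a $q$-fibre of }X}\min\{j,|\ell|\}
	\end{align}
	for all $q\in\cI$ and $j\geq1$.
	In particular, $X$ has at most $m_q$ fibres in direction $q$.
\end{theorem}

Since the $q$-fibres partition $X$, inequality \eqref{eq:lower} is equivalent to
\begin{align}\label{eq:lower_dual}
	\dim\cU_q^j\leq\sum_{\ell\text{ a $q$-fibre of }X}(|\ell|-j)_+.
\end{align}

The proof has an analytic and an algebraic part.
First, boundedness yields one norm in which each $G_q^\top$ multiplies all lengths by roughly $L_q$.
Secondly, we let the $L_q$ grow at rationally independent rates and obtain $X$ from the growth exponents of vectors in these norms.
The second part is related to the passage to leading terms in linear isoperimetric inequalities, see Gromov \cite{Gro08}.
There an action of $\Z^N$ on the vector space is given.
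Here the matrices need not commute, and $\Z^N$ acts only on the exponents.

The following lemma is an estimate of Landau--Kolmogorov type.
From now on we put
\[
	c=8000\,D^2.
\]

\begin{lemma}\label{lem:norm}
	If a controller attains $L$, then there is a norm on $\R^D$ such that
	\begin{align}\label{eq:norm}
		c^{-1}L_q\|y\|\leq\|G_q^\top y\|\leq cL_q\|y\|\qquad\text{for all } y\in\R^D,\ q\in\cI.
	\end{align}
\end{lemma}

\begin{proof}
	Let $\|y\|=\sup_\Phi|\Phi^\top y|$, where $\Phi$ runs through the finite products of the $e^{tG_q}$.
	Fix $q$ and write $G=G_q^\top$.
	In the induced operator norm, $\|e^{tG}\|\leq1$ for $t\geq0$.
	Let $z_1,\ldots,z_D$ be the eigenvalues of $G$, let $r$ be their largest modulus, and put $g=\|G\|$.
	Then $\operatorname{Re}z_i\leq0$ and $r\leq\min\{g,2L_q\}$.

	Put $k=2D$.
	By Newton interpolation, the remainder of $z^k$ modulo the characteristic polynomial is $\sum_{j<D}\alpha_j\prod_{i\leq j}(z-z_i)$, where $|\alpha_j|\leq\binom kjr^{k-j}$.
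	The remainder has real coefficients, which are bounded in modulus by those of $\sum_{j<D}\binom kjr^{k-j}(z+r)^j$.
	The Cayley--Hamilton theorem gives
	\[
		\|G^k\|\leq\sum_{j<D}\binom kjr^{k-j}(2g)^j\leq(8rg)^D.
	\]
	Let $T=k/(e\sqrt{8rg})$.
	On $[0,T]$ the polynomial $\sum_{j<k}t^jG^j/j!$ differs from $e^{tG}$ by at most $T^k\|G^k\|/k!\leq1$, so its norm is at most $2$.
	Markov's inequality states that $|p'(0)|\leq2k^2T^{-1}\max_{[0,T]}|p|$ for real polynomials of degree at most $k$.
	Applying it after composition with linear functionals, we get $g\leq4k^2/T=8eD\sqrt{8rg}$.
	Therefore $g\leq512e^2D^2r\leq cL_q$.

	Next let $\sigma=L_q/(3D)$ and
	\[
		J=\sigma(\sigma I-G)^{-1}=\int_0^\infty\sigma e^{-\sigma t}e^{tG}\,dt.
	\]
	Then $\|J\|\leq1$, and the eigenvalues of $J$ have modulus at most $1/(3D)$.
	By the Cayley--Hamilton theorem, $\|J^D\|\leq(1+\frac1{3D})^D-1<\frac12$.
	Hence $(I-J)^{-1}=(I+J+\cdots+J^{D-1})(I-J^D)^{-1}$ has norm at most $2D$.
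	From $-\sigma G^{-1}=J(I-J)^{-1}$ we obtain $\|G^{-1}\|\leq6D^2/L_q\leq c/L_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
	Both sides of \eqref{eq:lower_dual} are constant for $j\geq n$.
	Call $\delta=(\dim\cU_q^j)_{q\in\cI,\,1\leq j\leq n}$ the \emph{table} of $\Sigma$.
	It determines the $m_q$, and there are finitely many tables.
	It therefore suffices to fix a table $\delta$, to assume that for every $R\geq1$ some system with this table attains all of $[1,R]^N$ with order $d$, and to construct a set $X$ satisfying \eqref{eq:lower_dual} for $\delta$.

	\emph{Step 1: Euclidean norms.}
	Consider such a system and $L\in[1,R]^N$.
	By John's theorem \cite{Joh48}, the norm $h\mapsto\|\hat h\|$ from Lemma~\ref{lem:norm} lies between $|h|_Q$ and $\sqrt n\,|h|_Q$ for some positive definite $Q$.
	With $\gamma=2c\sqrt n$, equations \eqref{eq:fixed} and \eqref{eq:norm} give
	\begin{align}\label{eq:euclid}
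		\gamma^{-1}L_q|h|_Q<|A_q^\top h|_Q<\gamma L_q|h|_Q\qquad\text{for } 0\neq h\in\ker B_q^\top,\ q\in\cI.
	\end{align}
	The same $Q$ works in a neighbourhood of $L$, so finitely many matrices $Q$ suffice for $[1,R]^N$.
	After rescaling they all satisfy $I\leq Q\leq MI$ for some $M$.

	\emph{Step 2: An algebraic family of systems.}
	Consider the triples $(R,\Sigma,M)$ such that $\Sigma$ has table $\delta$ and, for every $L\in[1,R]^N$, some $Q$ with $I\leq Q\leq MI$ satisfies \eqref{eq:euclid}.
	By the Tarski--Seidenberg theorem they form a semialgebraic set.
	By Step~1 its fibre over every $R\geq1$ is nonempty.
	We use two standard facts \cite{BCR98,vdD98}: such a set has a semialgebraic section $R\mapsto(\Sigma,M)$, and a semialgebraic function of one variable is given near $+\infty$ by a convergent Puiseux series.
	Hence, after substituting $R=\tau^p$ for a suitable integer $p\geq1$, the number $M$ and the entries of $A_q,B_q$ belong to the field $\K$ of real Laurent series $\sum_{i\leq k}a_i\tau^i$ that converge for large $\tau$.

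	Let $\deg$ denote the largest exponent occurring in a series or in a vector of series.
	The ring $\cO=\{\phi\in\K:\deg\phi\leq0\}$ is a principal ideal domain with $\cO/\tau^{-1}\cO=\R$.
	From now on we form the spaces $\cU_q^j$ in $\K^n$.
	A minor is nonzero in $\K$ if and only if it is nonzero for all large $\tau$, so their dimensions over $\K$ are still given by $\delta$.

	\emph{Step 3: Growth exponents.}
	Choose $\omega_1,\ldots,\omega_N\in(0,1)$ such that $1,\omega_1,\ldots,\omega_N$ are linearly independent over $\mathbb Q$.
	For every large $\tau$ choose a matrix $Q(\tau)$ as in Step~2 for $L_q=\tau^{\omega_q}$, and define
	\[
		\nu(h)=\limsup_{\tau\to\infty}\frac{\log|h(\tau)|_{Q(\tau)}}{\log\tau},\qquad h\in\K^n,
	\]
	with $\nu(0)=-\infty$.
	For $h,h'\in\K^n$ and $\phi\in\K$ we have
	\begin{gather*}
		\deg h\leq\nu(h)\leq\deg h+\tfrac12\deg M,\\
		\nu(h+h')\leq\max\{\nu(h),\nu(h')\},\qquad\nu(\phi h)=\deg\phi+\nu(h).
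	\end{gather*}
	Repeated use of \eqref{eq:euclid} gives
	\begin{align}\label{eq:shift}
		\nu\big((A_q^\top)^ih\big)=\nu(h)+i\omega_q\qquad\text{for } h\in\cU_q^j,\quad0\leq i\leq j.
	\end{align}

	\emph{Step 4: Multiplicities.}
	For a $\K$-subspace $U\subseteq\K^n$ and $\alpha\in\R$, let $U_{\leq\alpha}$ and $U_{<\alpha}$ be the real subspaces of $U$ on which $\nu\leq\alpha$ and $\nu<\alpha$, respectively.
	Put
	\[
		f_U(\alpha)=\dim_\R U_{\leq\alpha}/U_{<\alpha}.
	\]
	Multiplication by $\tau$ shows that $f_U$ has period one.
	We claim that
	\begin{align}\label{eq:mass}
		\sum_{\alpha\in\R/\Z}f_U(\alpha)=\dim_\K U.
	\end{align}
	Indeed, $U_{\leq0}$ is an $\cO$-submodule of $\cO^n$ that spans $U$ over $\K$.
	It is therefore free of rank $\dim_\K U$.
	As $U_{\leq-1}=\tau^{-1}U_{\leq0}$, the quotient $U_{\leq0}/U_{\leq-1}$ has real dimension $\dim_\K U$.
	The values of $\nu$ on $U$ that lie in $(-1,0]$ give a strictly increasing chain of subspaces of this quotient, so there are finitely many, say $\alpha_1<\ldots<\alpha_k$.
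	With $\alpha_0=-1$ we have $U_{<\alpha_i}=U_{\leq\alpha_{i-1}}$, and summation proves \eqref{eq:mass}.

	Write $f=f_{\K^n}$ and let $U=\cU_q^j$.
	By \eqref{eq:shift}, for $0\leq i\leq j$ the map $(A_q^\top)^i$ induces an injection of $U_{\leq\alpha}/U_{<\alpha}$ into the corresponding quotient of $\K^n$ at $\alpha+i\omega_q$.
	Together with \eqref{eq:mass} this yields
	\begin{align}\label{eq:min}
		\dim_\K\cU_q^j\leq\sum_{\alpha\in\R/\Z}\ \min_{0\leq i\leq j}f(\alpha+i\omega_q).
	\end{align}

	\emph{Step 5: The set $X$.}
	By \eqref{eq:mass} the set
	\[
		Y=\{(\alpha,k)\in(\R/\Z)\times\N\;:\;1\leq k\leq f(\alpha)\}
	\]
	has $n$ elements.
	Let $e_q\in\Z^N$ act on $(\R/\Z)\times\N$ by adding $\omega_q$ to the first entry.
	The right-hand side of \eqref{eq:min} counts the points of $Y$ whose translates by $e_q,2e_q,\ldots,je_q$ all lie in $Y$.

	The action of $\Z^N$ is free by the choice of the $\omega_q$.
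	So a choice of base point identifies each orbit with $\Z^N$.
	Choose the base points of the finitely many orbits that meet $Y$ such that their parts of $Y$ have disjoint images, and let $X$ be the union of these images.
	Then $|X|=n$, and \eqref{eq:min} gives
	\[
		\dim_\K\cU_q^j\leq\big|\{\xi\in X\;:\;\xi+e_q,\ldots,\xi+je_q\in X\}\big|.
	\]
	A $q$-fibre $\ell$ contains at most $(|\ell|-j)_+$ such points.
	This proves \eqref{eq:lower_dual}.
\end{proof}

The next example shows that Theorem~\ref{thm:lower} covers systems to which no design with common eigenvectors applies.

\begin{ex}\label{ex:twist}
	Let $n=4$ and $m_1=m_2=2$, with states $x_{00},x_{10},x_{01},x_{11}$ and subsystems
	\begin{align*}
		q=1:\quad&\dot x_{00}=x_{10},&&\dot x_{01}=x_{11},&&\dot x_{10}=u_1,&&\dot x_{11}=u_2,\\
		q=2:\quad&\dot x_{00}=x_{01},&&\dot x_{10}=\theta x_{11},&&\dot x_{01}=u_1,&&\dot x_{11}=u_2.
	\end{align*}
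	For $\theta=1$ the vector $P(\lambda,\mu)=(1,\lambda,\mu,\lambda\mu)^\top$ shows that the system is freely rectifiable, although \eqref{eq:count} fails.
	Assign the four pairs $(\lambda,\mu)\in\{-\frac43,-\frac53\}^2$.
	For $\theta$ close to $1$ the same gains attain $L=(1,1)$ with a CQLF.
	With $S=\diag(1,L_1,L_2,L_1L_2)$, the matrices $L_qSG_qS^{-1}$ are again closed-loop matrices of the system.
	Thus every $L\in(0,\infty)^2$ is attainable by static feedback.

	A common eigenvector $v$ with eigenvalues $\lambda,\mu$ must equal $v_{00}P(\lambda,\mu)$ and satisfy $(\theta-1)\lambda\mu v_{00}=0$.
	So for $\theta\neq1$ no stabilizing static feedback produces even one common eigenvector.
\end{ex}

\section{Characterization of input numbers and controllability indices}
\label{sec:characterization}

We consider four versions of independent pole placement for a system $\Sigma$.
\begin{itemize}
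	\item[(P1)] $\Sigma$ is freely rectifiable.
	\item[(P2)] All negative real poles can be assigned to $G_1,\ldots,G_N$ by static feedback with a stable closed loop.
	\item[(P3)] For some $d$, all Hurwitz polynomials of degree $n+d$ can be assigned to $G_1,\ldots,G_N$ by controllers of order $d$ with a stable closed loop.
	\item[(P4)] For some $d$, every $L\in[1,R(n,N,d)]^N$ is attainable with order $d$.
\end{itemize}
By Proposition~\ref{prop:free}, (P1) implies (P2).
Each of (P2) and (P3) implies (P4).
By Propositions~\ref{prop:lattice} and \ref{prop:complex}, every $\Sigma_X$ has all four properties.
They are preserved by additional inputs, by feedback and input transformations in each subsystem, and by a common change of state coordinates.
For a given system they are not all equivalent, see Example~\ref{ex:twist}.
Nevertheless they require exactly the same numbers of inputs.

\begin{theorem}\label{thm:inputs}
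	Let $1\leq m_q\leq n$ for $q\in\cI$ and fix any one of {\rm (P1)--(P4)}.
	A system of order $n$ with these input numbers and this property exists if and only if some $n$-point set $X\subset\Z^N$ has at most $m_q$ fibres in direction $q$ for every $q$.
	In particular, the following holds.
	\begin{itemize}
		\item[\rm (a)] It is necessary that $m_1\cdots m_N\geq n^{N-1}$.
		\item[\rm (b)] For $N=2$ the condition $m_1m_2\geq n$ is necessary and sufficient.
		\item[\rm (c)] The least $m$ for which $m_1=\ldots=m_N=m$ is possible satisfies
		\[
			n^{1-1/N}\leq m\leq\lceil n^{1/N}\rceil^{N-1}.
		\]
	\end{itemize}
\end{theorem}

\begin{proof}
	Necessity follows from Theorem~\ref{thm:lower} with $j=1$.
	For sufficiency take $\Sigma_X$ and add inputs if needed.
	The number of $q$-fibres is the size of the projection of $X$ that omits the $q$-th coordinate.
	The Loomis--Whitney inequality \cite{LW49} states that the product of these $N$ sizes is at least $|X|^{N-1}$.
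	This gives (a) and the lower bounds in (b) and (c).
	For the remaining assertions choose $X$ inside $\{1,\ldots,m_2\}\times\{1,\ldots,m_1\}$ and $\{1,\ldots,\lceil n^{1/N}\rceil\}^N$, respectively.
\end{proof}

For two subsystems we can also say which individual pairs can be combined.
For invertible $S\in\R^{n\times n}$ let $\Sigma^S$ consist of $(A_1,B_1)$ and $(SA_2S^{-1},SB_2)$.

\begin{theorem}\label{thm:indices}
	Let $(A_1,B_1)$ and $(A_2,B_2)$ be controllable and fix any one of {\rm (P1)--(P4)}.
	Then $\Sigma^S$ has this property for some $S$ if and only if
	\begin{align}\label{eq:GR}
		\sum_{i=1}^k\kappa_{1,i}\leq\sum_{i=1}^{m_2}\min\{k,\kappa_{2,i}\}\qquad\text{for all } k\geq1.
	\end{align}
	In particular, the property implies $\kappa_{1,1}\leq m_2$ and $\kappa_{2,1}\leq m_1$.
\end{theorem}

\begin{proof}
	Let $\Sigma^S$ have the property.
	Take $X$ from Theorem~\ref{thm:lower}, and let $\rho_{q,1}\geq\rho_{q,2}\geq\ldots$ be the sizes of its $q$-fibres, continued by zeros.
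	By \eqref{eq:indices} and \eqref{eq:lower_dual},
	\begin{align}\label{eq:dominance}
		\sum_i(\kappa_{q,i}-j)_+\leq\sum_i(\rho_{q,i}-j)_+\qquad\text{for all } j\geq0.
	\end{align}
	The sum of the $k$ largest parts of a partition $(a_i)$ is the minimum of $kj+\sum_i(a_i-j)_+$ over the integers $j\geq0$.
	This gives the first inequality in
	\[
		\sum_{i\leq k}\kappa_{1,i}\leq\sum_{i\leq k}\rho_{1,i}\leq\sum_i\min\{k,\rho_{2,i}\}\leq\sum_i\min\{k,\kappa_{2,i}\}.
	\]
	The second holds because a $1$-fibre and a $2$-fibre have at most one common point.
	The third is \eqref{eq:dominance} for $q=2$ and $j=k$, as both partitions have sum $n$.

	Conversely, the Gale--Ryser theorem \cite{Gal57,Rys57} states that two partitions of $n$ satisfy \eqref{eq:GR} if and only if they are the row and column sums of a matrix of zeros and ones.
	Its support gives a set $X\subset\Z^2$ whose $q$-fibres have the sizes $\kappa_{q,i}$.
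	By Proposition~\ref{prop:lattice}, the pair $(A_q,B_q)$ is carried to the $q$-th subsystem of $\Sigma_X$ by feedback, an input transformation and a change of coordinates $x\mapsto T_qx$.
	For $S=T_1^{-1}T_2$ the single change of coordinates $T_1$ does this for both subsystems of $\Sigma^S$.
	Hence $\Sigma^S$ has all four properties.

	The last assertion follows from $k=1$ and by exchanging the subsystems.
\end{proof}

The following remark explains in which sense the count \eqref{eq:count} remains necessary.

\begin{remark}\label{rem:generic}
	Suppose that $\bigcap_q\im B_q=\{0\}$, which is the generic situation if $\sum_q(n-m_q)\geq n$.
	Then $\R^n$ has a basis of vectors $h_k\in\ker B_{q(k)}^\top$.
	Write $A_{q(k)}^\top h_k=\sum_la_{kl}h_l$.
	If $L$ is attainable, then \eqref{eq:fixed} and \eqref{eq:norm}, applied to the $\hat h_k$ of largest norm, give $\min_qL_q\leq c\max_k\sum_l|a_{kl}|$.
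	Thus \eqref{eq:count} is needed for generic systems and an unbounded range of poles.
	For real poles in a fixed range $[-R,-1]$ with $R\geq R(n,2,0)$, the threshold is \eqref{eq:product} even for open sets of systems.
	The systems that admit all these poles with stabilizing static feedback contain a nonempty open set if $m_1m_2\geq n$, by Proposition~\ref{prop:free}~(c), and there are none if $m_1m_2<n$.
\end{remark}

\section{A note on two subsystems with too few inputs}
\label{sec:below}

The proof of Theorem~\ref{thm:lower} gives no value for $R$.
For the condition \eqref{eq:product} there is a direct argument with explicit constants.
It also shows that every bounded design is tied to one algebraic curve determined by the plant.
The necessary condition in (a) below is a quantitative form of the requirement that no monomial dominates all others, familiar from the theory of amoebas \cite{Pur08}.

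\begin{theorem}\label{thm:curve}
	Let $N=2$, let both pairs be controllable, and let $\kappa_{1,1}>m_2$, which holds whenever $m_1m_2<n$.
	Then there is a nonzero real polynomial
	\[
		p(\lambda,\mu)=\sum_{i=0}^{m_2}\sum_{j=0}^{n-m_2}p_{ij}\lambda^i\mu^j,
	\]
	depending only on $\Sigma$, such that the following holds for every order $d$.
	\begin{itemize}
		\item[\rm (a)] If $L$ is attainable, then the largest of the numbers $|p_{ij}|L_1^iL_2^j$ is at most $c^{2n+1}$ times the second largest.
		\item[\rm (b)] Some $L\in[1,c^{9m_2n^2}]^2$ is not attainable.
	\end{itemize}
\end{theorem}

\begin{proof}
	(a) By \eqref{eq:indices} there is $0\neq h\in\cU_1^{m_2}$.
	Expand the vectors $(A_1^\top)^ih$, $0\leq i\leq m_2$, in the Brunovsk\'y basis $(A_2^\top)^jg_k$ of the second pair.
	By \eqref{eq:fixed} we obtain polynomials $w_{ik}$ of degree less than $\kappa_{2,k}$ such that every controller satisfies
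	\[
		(G_1^\top)^i\hat h=\sum_{k=1}^{m_2}w_{ik}(G_2^\top)\,\hat g_k,\qquad0\leq i\leq m_2.
	\]
	The identities $\sum_{i,j}p_{ij}\mu^jw_{ik}(\mu)=0$, $k=1,\ldots,m_2$, amount to at most $m_2(n-m_2)+n$ homogeneous linear equations.
	There are $m_2(n-m_2)+n+1$ unknowns $p_{ij}$, so a nonzero solution exists.
	It satisfies
	\begin{align}\label{eq:relation}
		\sum_{i,j}p_{ij}(G_2^\top)^j(G_1^\top)^i\hat h=0.
	\end{align}
	By Lemma~\ref{lem:norm} the norm of each summand lies between $c^{-n}$ and $c^n$ times $|p_{ij}|L_1^iL_2^j\|\hat h\|$.
	There are at most $c$ summands, and (a) follows from the triangle inequality.

	(b) Put $C=c^{2n+1}$.
	For $a_0,\ldots,a_k\geq0$, not all zero, the convex function $x\mapsto\max_i(\log a_i+ix)$ has at most $k$ breakpoints.
	If $x$ has distance greater than $\log C$ from all of them, then one of the numbers $a_ie^{ix}$ exceeds all others by a factor greater than $C$, because the slopes are distinct integers.
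	The exceptional $x$ thus have measure at most $2k\log C$.

	Apply this to $a_i=|p_{ij}|$ for each of the at most $n$ values of $j$ that occur in $p$.
	We find $L_1\in[1,C^{2m_2n+1}]$ such that $\log L_1$ is exceptional for none of them.
	Apply it once more to $a_j=\max_i|p_{ij}|L_1^i$ to find $L_2$ in the same interval.
	Then $L$ violates the condition in (a).
	Finally, $(2n+1)(2m_2n+1)\leq9m_2n^2$.
\end{proof}

\begin{ex}
	Consider the system of \cite[Example~3.7]{HGWTR23},
	\[
		A_1=-A_2=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad B_1=\begin{bmatrix}1\\1\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\-1\end{bmatrix}.
	\]
	For $h=(1,-1)^\top$ equation \eqref{eq:fixed} gives $G_2^\top G_1^\top\hat h=-\hat h$.
	This is \eqref{eq:relation} with $p=\lambda\mu+1$, the polynomial found there for rectifying feedback.
	By Lemma~\ref{lem:norm}, every attainable $L$ satisfies $c^{-2}\leq L_1L_2\leq c^2$, whether or not the controller rectifies.
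\end{ex}

Below the threshold only finitely many power laws can relate the two time scales, and we can list them.

\begin{cor}\label{cor:power}
	Let $m_1m_2<n$, $\omega>0$ and $d\geq0$.
	The following statements are equivalent.
	\begin{itemize}
		\item[\rm (i)] For some system of order $n$ with two controllable subsystems and input numbers $m_1,m_2$, the vector $(\tau,\tau^\omega)$ is attainable with order $d$ for arbitrarily large $\tau$.
		\item[\rm (ii)] $\omega=a/b$ with positive integers $a\leq m_2$ and $b\leq m_1$.
	\end{itemize}
\end{cor}

\begin{proof}
	Assume (i).
	By Theorem~\ref{thm:curve}~(a), two distinct monomials of $p$ satisfy $i+j\omega=i'+j'\omega$.
	So $\omega=|i-i'|/|j-j'|$, and its numerator in lowest terms is at most $m_2$.
	Exchanging the subsystems shows that its denominator is at most $m_1$.

	Assume (ii) and use the states $x_0,\ldots,x_{n-1}$.
	In the first subsystem let $\dot x_i=-x_{i+b}$ for $i<n-b$ and actuate the last $b$ states.
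	Define the second in the same way with $a$ in place of $b$.
	Both are controllable, and $(1,z,\ldots,z^{n-1})^\top\in\cE(-z^b,-z^a)$.
	Any $n$ distinct values of $z$ slightly larger than $\tau^{1/b}$ give a rectifying feedback that attains $(\tau,\tau^\omega)$.
	Add unused inputs, and decoupled controller states with poles $-L_q$, to reach $m_1,m_2$ and $d$.
\end{proof}

Our last example shows that the range in Theorem~\ref{thm:curve}~(b), and hence $R(n,2,0)$, cannot be polynomial in $n$.

\begin{ex}
	Let $n\geq3$ and $v(z)=(1,z,\ldots,z^{n-1})^\top$.
	Write
	\[
		\phi(z)=\sum_{k=0}^{n-2}\frac1{z+2^{k/2}}=\frac{g^\top v(z)}{h^\top v(z)}
	\]
	with $g,h\in\R^n$.
	Let the first subsystem be a chain of $n$ integrators, and choose the second with $\im B_2=h^\perp$ and $A_2^\top h=g$.
	Both are controllable, $m_1m_2=n-1$, and $v(z)\in\cE(z,\phi(z))$.
	For $1\leq L_1\leq2^{(n-3)/2}$ the interval $[-2L_1,-L_1]$ contains two consecutive poles of $\phi$, between which $\phi$ takes every real value.
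	For any $L_2>0$ we can choose $n$ distinct points there with $\phi(z)\in[-2L_2,-L_2]$.
	Hence all of $[1,2^{(n-3)/2}]^2$ is attainable by rectification.
\end{ex}

\section{Conclusion}

A system of order $n$ with two subsystems that permits independent pole placement under arbitrary switching exists exactly when $m_1m_2\geq n$.
Freely rectifiable systems attain this bound, and no linear controller of fixed order without resets lowers it.
The possible controllability indices are given by the Gale--Ryser inequalities.
For $N$ subsystems the possible input numbers are determined by the projections of finite subsets of $\Z^N$.

Two questions remain open.
Our construction for arbitrary complex poles uses a controller of large order, and we do not know whether static feedback suffices at the same threshold.
For $N\geq3$, Theorem~\ref{thm:lower} gives a necessary condition on the controllability indices, but we have not shown that every list of indices satisfying it occurs.

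\end{document}
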